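# When Do Neighbors Conform? Learning among Good Actions on Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bala and Goyal's model, myopic agents learn from their neighbors' outcomes, and a connected society ends up with a single payoff. Whether it ends up with a single action was known only for special networks. We answer this question for symmetric networks, when agents grade each action High or Low and every action is good enough to pass as High.

Every finite society almost surely stops switching, at a profile in which each agent uses the action that generates evidence fastest in her neighborhood. Two truly High actions can coexist exactly when the network has a satisfactory partition.

Our results for large societies concern two actions with stochastically ordered evidence, as in the Bernoulli and normal models. The expected number of doubling periods in which the average agent switches is bounded in terms of the maximum degree and the outcome distributions, whatever the population. Agents also settle on infinite networks of bounded degree and subexponential growth, and on Cayley graphs with i.i.d. priors. On a planar lattice with $2h$ links per agent and bounded or i.i.d. prior log odds, one action takes over if and only if it generates evidence at least $1+1/h$ times as fast as the other.

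Key Words: Social learning, networks, conformism, diversity, satisfactory partition, bootstrap percolation.

JEL Classification: D83, D85, O33.

## 1. Introduction

Adjacent villages often grow different crops, and adjacent hospitals favor different treatments, although each can see the other's results. Such differences are usually traced to tastes or to gains from compatibility. This paper asks when learning alone preserves them.

We work in the model of Bala and Goyal (1996, 1998), henceforth BG. Agents repeatedly choose among actions of unknown quality, observe their neighbors' outcomes, apply Bayes' rule to those outcomes and act myopically. BG prove that payoffs in a connected society become equal, and then ask whether actions do too. They regard the general question as difficult and study one family of networks, two cliques joined by a variable number of links. They show that diversity is possible if the links are few and impossible if all are present. Their simulations on a grid suggest that equally good crops divide the territory between them. (We use the numbering of their 1996 version.) Three questions remain:

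- Do agents ever stop switching among good actions?
- Which networks force conformism, and which patterns of diversity can survive on the others?
- Do the answers hold in large societies, and when the actions are not exactly equal in quality?

We assume throughout that links are symmetric. Agents classify each action as High or Low, as in BG's Section 5, and every action generates positive expected evidence of being High. An agent then sees more trials of an action that is common around her, and so becomes surer of it. We call a profile *stable* if each agent's action generates evidence in her neighborhood strictly faster than any other action does.

Our first result is that *every finite society almost surely settles on a stable profile* (Theorem 3.1). With two actions, each stable profile has positive probability under any priors (Theorem 4.1). If both actions are truly High, diversity is therefore possible exactly when the agents can be split into two groups so that nobody has more links across than within. In BG's family, diversity is possible in every network but the complete one.

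The proof for finite societies steers all agents at once, so it says nothing about large ones. Our main result fills this gap for two actions with stochastically ordered evidence. Divide time into the epochs $[2^n,2^{n+1}]$. *The expected number of epochs in which the average agent switches is bounded by a constant that depends only on the maximum degree and the outcome distributions* (Theorem 5.1). The same argument shows that every agent settles on lattices with arbitrary priors, and on Cayley graphs with i.i.d. priors. On a tree with suitably arranged priors, an agent can switch forever. The proof compares the society with copies of itself whose past luck was slightly better or worse, and counts the switches on which the copies agree.

We then study planar lattices on which each agent has $2h$ links, keeping the ordering condition and taking prior log odds to be bounded or i.i.d. If one action generates evidence at least $1+1/h$ times as fast as the other, everyone adopts it. Otherwise both survive on sets of positive density (Theorem 6.1). Thus agents who grade quality coarsely can earn unequal payoffs forever in a connected society.

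Our paper belongs to the literature on agreement in social learning. Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009) show that rational agents agree up to indifference. Aoyagi (1998) obtains a common action by assuming a gap between payoffs, and Mossel, Sly and Tamuz (2015) by assuming atomless private beliefs. We study the case of indifference, for BG's boundedly rational agents. Bala and Goyal (2001) examine diversity with heterogeneous preferences. Zhou, Li and Wang (2026) rule out perpetual switching among tied arms for a single greedy learner. Coarse grading is a misspecification in the sense of Esponda and Pouzo (2016). The weight on popularity that Ellison and Fudenberg (1993) postulate arises here from Bayes' rule, and stable profiles are close relatives of the cohesive sets of Morris (2000).

Mathematically, the process is a noisy form of fictitious play in a coordination game. Monderer and Shapley (1996) prove that frequencies approach the set of equilibria, possibly mixed, in games of identical interests. Swenson, Murray and Kar (2018) obtain pure limits for the deterministic flow in regular potential games, from almost every starting point. Neither result implies that noisy, simultaneous choices stop changing, and both concern finitely many players.

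We borrow several ideas. That a switch in noiseless fictitious play is an improvement is due to Monderer and Sela (1997). Potential arguments for memoryless majority dynamics go back to Goles and Olivos (1980). They were extended to infinite graphs through decaying weights (Moran, 1995; Ginosar and Holzman, 2000; Tamuz and Tessler, 2015) and through mass transport (Benjamini et al., 2016). In those models the potential moves in one direction. Here it does not, and our contribution is to control the reversals.

Section 2 sets out the model. Sections 3 and 4 treat finite societies, Section 5 large ones and Section 6 lattices. Section 7 concludes. The longer proofs are in the appendices.

## 2. The Model

**2.1 Preliminaries:** There is a finite set $X$ of at least two actions. Agents believe that each action is High or Low, independently of the others. The two grades generate outcomes with densities $\phi_H$ and $\phi_L$, which have the same support, and High has the greater expected reward.

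Action $x$ in fact generates outcomes with distribution $F_x$, independently across agents and dates. The *evidence* from one trial is
$$\xi^x=\log\frac{\phi_H(y)}{\phi_L(y)},\qquad y\sim F_x,$$
and its mean $m_x$ is the *evidence rate* of $x$. We maintain two assumptions for every $x$.

**(A.1)** *$\mathrm P(\xi^x<0)>0$, and $\mathrm E\exp(\theta|\xi^x|)<\infty$ for some $\theta>0$.*

**(A.2)** *$m_x>0$.*

An action is *truly High* if $F_x$ has density $\phi_H$. If all actions are truly High, as in BG, the rates are equal. In general, (A.2) says that anyone who samples an action forever concludes that it is High.

Sections 5 and 6 also use an ordering condition.

**(O)** *$X=\{0,1\}$, and $\xi^1$ first-order stochastically dominates $-\xi^0$.*

In words, a trial of action 1 is more favorable to 1 against 0 than a trial of action 0 is. The condition is symmetric in the two labels.

**Example 2.1:** Outcomes are successes or failures. A High action succeeds with probability $\pi\in(1/2,1)$ and a Low action with probability $1-\pi$. The true success probabilities are $p_0,p_1\in(1/2,1)$. Then (A.1), (A.2) and (O) hold, with
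$$m_x=(2p_x-1)\log\frac{\pi}{1-\pi}.$$
BG's Example 5.1 is the case $p_0=p_1=\pi$. The three conditions also hold for normal outcomes with a common variance, if both true means exceed the midpoint of the High and Low means.

**2.2 The Social Structure:** The set of agents $N$ is finite or countable. Agent $i$ observes a finite neighborhood $N(i)$ that contains $i$. Observation is symmetric: $j\in N(i)$ if and only if $i\in N(j)$. Two distinct agents who observe each other are *linked*, and $d(i,j)$ is the resulting graph distance.

A *profile* $\sigma$ assigns an action to each agent. Let $n_i^x(\sigma)$ be the number of members of $N(i)$, including $i$, who use $x$. The profile is *stable* if
$$m_{\sigma_i}\,n_i^{\sigma_i}(\sigma)>m_y\,n_i^y(\sigma)\qquad\text{for all } i \text{ and all } y\ne\sigma_i. \tag{2.1}$$

**2.3 The Dynamics:** Dates are $t=0,1,2,\dots$, and $a_i(t)$ is the action of agent $i$. Her *score* $S_i^x(t)$ is her log odds that $x$ is High. Priors are interior and may differ across agents. As in BG, agents use outcomes and draw no inference from choices, so
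$$S_i^x(t)=S_i^x(0)+\sum_{j\in N(i)}R_j^x(t),\qquad R_j^x(t)=\sum_{s<t}\mathbf 1\{a_j(s)=x\}\,\xi_j^x(s). \tag{2.2}$$
The $\xi_j^x(s)$ are independent copies of $\xi^x$, and are independent of the priors when these are random.

Expected reward increases with the score, so each agent chooses an action of highest score. Ties are broken by a fixed ordering of $X$. An agent *settles* if her action is eventually constant. The society *settles on* $\sigma$ if every agent $i$ settles on $\sigma_i$.

## 3. Long Run Choices

We first identify the possible limits.

**Lemma 3.1** ▷ *Almost surely, if the society settles on a profile, that profile is stable.*

**Proof:** Fix an agent $i$, a date, a profile $\sigma$ on $N(i)$, and an action $y\neq\sigma_i$ for which (2.1) fails. If $N(i)$ plays $\sigma$ from that date on, $S_i^{\sigma_i}-S_i^y$ coincides with a nondegenerate random walk whose mean step is at most zero. Such a walk is almost surely unbounded below, so $i$ cannot keep choosing $\sigma_i$. There are countably many cases. □

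The difficulty is to show that a limit exists. Choices are simultaneous, so agents could oscillate out of phase. An agent could also alternate at a frequency that keeps her neighbors indifferent.

**Theorem 3.1** ▷ *For any priors, a finite society almost surely settles on a stable profile.*

The proof, in Appendix A, uses the potential
$$\Phi(\sigma)=\tfrac12\sum_i m_{\sigma_i}\,n_i^{\sigma_i}(\sigma).$$
Noise and simultaneous moves can lower $\Phi$. We show that from any history, with probability bounded away from zero, the society passes through a sequence of firmly held profiles of increasing potential and stays at the last one. Lévy's zero-one law completes the argument.

The proof tolerates bounded errors in the comparison of scores. It therefore extends to BG's canonical bandit (their Example 2.2), which has several grades and allows inferior actions.

**Proposition 3.1** ▷ *Consider a finite society with a correctly specified model. Each action has one of $r\ge2$ grades, with densities $\phi_1,\dots,\phi_r$ of common support and expected rewards $V_1<\dots<V_r$. There may also be an uninformative action worth less than $V_r$. Priors are interior and independent across actions. Suppose each $|\log(\phi_r/\phi_l)|$ has an exponential moment under $\phi_r$, and a unique $l<r$ minimizes the divergence $\mathrm{KL}(\phi_r\|\phi_l)$.*

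*Then almost surely, if only actions of grade $r$ are eventually used, the society settles. In the limit, each agent's action is strictly more common in her neighborhood than any other.*

This covers the four-crop specification behind BG's Figure 9.

## 4. Conformism and Diversity

*Conformism* occurs if all agents settle on the same action, and *diversity* if they settle on a nonconstant profile. A *satisfactory partition* (Gerber and Kobler, 2000) divides the agents into two nonempty groups so that each agent has at least as many links within her group as outside it.

**Theorem 4.1** ▷ *Let the society be finite.*

*(a) With two actions and any priors, the society settles on $\sigma$ with positive probability if and only if $\sigma$ is stable.*

*(b) With two truly High actions and any priors, diversity has positive probability if the network has a satisfactory partition. Otherwise conformism occurs almost surely.*

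*(c) With any number of actions, conformism occurs almost surely for all priors if and only if every stable profile is constant.*

In (b), neither the priors nor the precision of outcomes affects whether diversity is possible. Deciding whether a graph has a satisfactory partition is NP-complete (Bazgan, Tuza and Vanderpooten, 2006), so the same is true of deciding whether a network admits diversity.

**Example 4.1:** BG take two cliques of $k+1$ agents. They select $\eta$ agents from each and add all links between the selected sets. Their Proposition 5.1 gives diversity when $k-\eta+1>\eta/(2\pi-1)$. With $k=9$ and $\pi=0.6$, this covers only $\eta=1$.

The two cliques form a satisfactory partition whenever $\eta\le k$, and a complete network has none. So diversity has positive probability if and only if $\eta\le k$, for every $\pi$.

**Example 4.2:** Integration need not work against diversity. Take two truly High actions and a star with four leaves. Conformism is certain, since each leaf must side with the center. Link two of the leaves, and they form one side of a satisfactory partition. Add all remaining links, and conformism is certain again.

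## 5. Large Societies

The probability bound behind Theorem 3.1 deteriorates as the population grows. It leaves open that switching could sustain itself in a large society, with each disturbance setting off others. We now bound the amount of switching independently of the population.

Let $J_i$ be the number of integers $n\ge0$ such that $a_i$ is not constant on $[2^n,2^{n+1}]$. Agent $i$ settles if and only if $J_i<\infty$.

**Theorem 5.1** ▷ *Assume (O), and suppose $|N(i)|\le D$ for all $i$, where $D\ge2$. There is a constant $C$, depending only on $D$ and the distributions of $\xi^0$ and $\xi^1$, with the following properties.*

*(a) If $N$ is finite, then for any priors*
$$\frac1{|N|}\sum_{i\in N}\mathrm E J_i\le C.$$

*(b) For any priors and any agent $i$,*
$$\mathrm EJ_i\le C\sum_{j\in N}(1+1/D)^{-d(i,j)}.$$

*(c) If the network is a Cayley graph and the priors are i.i.d., then $\mathrm EJ_i\le C$.*

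*Hence the society almost surely settles on a stable profile in case (c), and for any priors on every network of subexponential growth and bounded degree.*

The proof is in Appendix B. Here is the idea, for equal rates and without noise. When agent $i$ switches, at least half of $N(i)$ already uses her new action. Since $N(i)$ includes $i$, a switch and a switch back together create agreement on at least $|N(i)|$ occasions across her links. She has only $|N(i)|-1$ links, and the surplus has to come from a bounded potential.

With noise, an agent near indifference can switch against her neighborhood. We therefore count only *robust* switches, which occur both when nearby agents' past luck is somewhat improved and when it is somewhat worsened. Condition (O) orders these altered histories. At date $T$, altering far fewer than $\sqrt T$ outcomes hardly changes their distribution.

The counting argument then shows that each increase in the required robustness cuts the number of switches by a fixed factor, apart from the change in potential. There is room for order $\log T$ such increases, and there are only $O(\log T)$ robust switches in the epoch to begin with. What remains is the change in potential plus an error that is summable over epochs.

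Some restriction on growth or on priors is needed. The next example adapts a familiar one for majority dynamics.

**Example 5.1:** Take Example 2.1 with $p_0=p_1=\pi$. Rescale evidence so that a trial contributes $\pm1$, with mean $m=2\pi-1$. Let the network be a rooted tree in which every agent has three children. Fix an integer $A\ge16/m$, and put $b_0=1$ and $b_n=6A^nb_{n-1}$. Let $L_i=S_i^1-S_i^0$ start at $(-1)^nb_n$ for agents at depth $n$.

Since $L_i$ moves by at most 5 per period, depth $n$ keeps its initial action $x$ through date $t_n=A^nb_{n-1}$. By Azuma's inequality and the Borel–Cantelli lemma, the following holds almost surely for all large $n$: at all depths below $n$ and all dates $t\ge b_{n-1}$, the martingale part of $L_i(t)-L_i(0)$ is at most $mt/2$ in absolute value.

Suppose depth $l+1\le n$ uses $x$ from date $s\ge b_{n-1}$ through $t_n$. An agent at depth $l$ then drifts toward $x$ at rate at least $m$. Her lead for $x$ at a date $t\in[s,t_n]$ is at least
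$$-b_{n-1}-5s+m(t-s)-mt/2\ \ge\ mt/2-7s,$$
which is positive for $t\ge As$. By induction the root uses $x$ at date $t_n$. Since $x$ alternates with $n$, the root switches forever.

## 6. Spatial Patterns

Let $N=\mathbb Z^2$ and $N(i)=i+\{0,\pm v_1,\dots,\pm v_h\}$, where $h\ge1$ and the $2h+1$ vectors are distinct. The four-neighbor grid has $h=2$. The eight-neighbor grid of BG's simulations has $h=4$.

**Theorem 6.1** ▷ *Assume (O) and $m_1\ge m_0$. Let the prior scores be uniformly bounded, or i.i.d. across agents. Then almost surely the society settles, and:*

*(a) if $m_1/m_0<1+1/h$, each action is retained by a set of agents of positive lower density;*

*(b) if $m_1/m_0\ge1+1/h$, every agent settles on action 1.*

The proof is in Appendix C. Below the threshold, finite islands of either action can sustain themselves. At or above it, islands of action 1 still can, and they spread over the plane by bootstrap percolation.

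For truly High actions, part (a) and Lemma 3.1 give global diversity with local conformism: both actions survive, and every agent sides with the majority of her neighborhood.

For unequal actions, the theorem shows that BG's equalization of payoffs depends on correct specification. In Example 2.1 take $p_0=0.8$ and $p_1=0.9$, so that $m_1/m_0=4/3$. With four neighbors the threshold is $3/2$, and a positive fraction of agents keeps the inferior action forever. With eight neighbors it is $5/4$, and everyone adopts the better action.

## 7. Concluding Remarks

Agents who learn from outcomes about several good actions end up behaving as if they gained from coordinating with their neighbors. Persistent local conventions therefore need not indicate payoff externalities or differences in taste.

The results have limits. We use symmetric links, finitely many grades and BG's decision rule, under which agents respond to arbitrarily small differences in expected reward. Theorem 5.1 bounds the number of epochs containing a switch, but not the number of switches or the date of the last one. We do not know whether it holds without (O). We also determine when diversity is possible but not how its probability varies, so the decline in $\eta$ seen in BG's simulations remains unproved.

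## Appendix A

Call a process *$b$-greedy* if its scores obey (2.2), its choices are determined by the past, and each chosen action has a score within $b$ of the agent's highest. Lemma 3.1 holds for such processes, with the same proof. We prove Theorem 3.1 for every $b$-greedy process with finite $N$.

**Scripts.** Choose $0<\gamma<\Gamma$ and $\alpha>0$ such that each $\xi^x$ lies in $[\gamma,\Gamma]$ with probability at least $\alpha$, and likewise in $[-\Gamma,-\gamma]$. Call such outcomes *good* and *bad*.

A *script* prescribes a good or a bad outcome for each agent in each period, as a function of the history and the current choices. A script lasting at most $n$ periods is followed with conditional probability at least $\alpha^{n|N|}$. In a scripted period, each difference $S_i^x-S_i^y$ moves by at most $|N|\Gamma$.

To *hold* agent $j$ during a stage of a script, look at $R_j^x$ for the action $x$ she is using. Give her a bad outcome if it is above its value at the start of the stage, and a good one otherwise. Each $R_j^x$ then stays within $\Gamma$ of its starting value. Held agents together therefore move any score difference by at most $2|N|\Gamma$. Put $G=b+2|N|\Gamma$.

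Say that $\sigma$ *leads by* $A$ if $S_i^{\sigma_i}-S_i^y\ge A$ for all $i$ and all $y\neq\sigma_i$.

**Lemma A.1** ▷ *For each $A>0$ there is a number $\ell(A)$ such that, from any history, some script of length $\ell(A)$ ends with a profile leading by $A$. The script can be chosen so that this profile assigns to one designated agent the action she chooses at its start.*

**Proof:** Let agent $i$ currently choose $x$. Hold everyone else, and give $i$ good outcomes on $x$ and bad outcomes on all other actions. After she has used $x$ on $k_x$ occasions and $y$ on $k_y$ occasions,
$$S_i^x-S_i^y\ge-G+\gamma(k_x+k_y).$$
So she uses each $y\neq x$ at most $2G/\gamma+1$ times. Hence for each $A'$ there is a fixed number of periods $n(A')$ after which $x$ leads all her other actions by $A'$.

Apply this stage to the agents in turn, starting with the designated one, with targets $A_1,\dots,A_{|N|}$. Define the targets backwards by $A_l=A+|N|\Gamma\sum_{l'>l}n(A_{l'})$. Later stages cannot then reduce an earlier agent's lead below $A$. □

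For a profile $\sigma$, call a pair $(i,y)$ with $y\ne\sigma_i$ *strong* if it satisfies (2.1), and *weak* otherwise.

**Lemma A.2** ▷ *Suppose $\sigma'$ arises from $\sigma$ by moving a nonempty set of users of one action $x$, each agent $j$ going to an action $y$ with $(j,y)$ weak. Then $\Phi(\sigma')>\Phi(\sigma)$.*

**Proof:** By symmetry of the links, moving $j$ from $x$ to $y$ changes $\Phi$ by
$$m_yn_j^y-m_xn_j^x+\tfrac12(m_x+m_y),$$
where the counts are taken before the move. This is positive for a weak pair. Move the agents one at a time. No move raises a count for $x$ or lowers a count for another action, so the remaining pairs stay weak. □

**Proof of Theorem 3.1:** We claim that each $\sigma$ has constants $A_\sigma,p_\sigma>0$ such that, whenever $\sigma$ leads by $A_\sigma$, the conditional probability of settling is at least $p_\sigma$. We argue by downward induction on $\Phi(\sigma)$.

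As long as all the *margins* $S_i^{\sigma_i}-S_i^y$ exceed $b$, the society plays $\sigma$. Each margin then coincides with a nondegenerate random walk driven by the variables $\xi_j^{\sigma_j}(t)$. The mean step is positive for strong pairs and at most zero for weak pairs.

If all pairs are strong and $A_\sigma$ is large, then with probability at least $1/2$ all the walks stay above $b$ forever. This proves the claim for stable profiles. By Lemma A.2, these include the maximizers of $\Phi$.

Now suppose $\sigma$ has a weak pair. Let $A'$ be the largest $A_{\sigma'}$, and $p'$ the smallest $p_{\sigma'}$, over profiles of higher potential. Put $G'=|N|\Gamma\ell(A')$.

We use a standard fact. A nondegenerate random walk with finite variance and mean at most zero has descending ladder heights of finite mean (Feller, 1971, XII.2 and XVIII.5). If $Y$ is the size of such a height, the probability of overshooting a given lower level by more than $a$ is at most a constant times $\sum_{n\ge0}\mathrm P(Y>a+n)$. This tends to zero as $a\to\infty$, uniformly in the level.

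We may therefore choose $A>G+G'$, put $n_1=\lceil(2A+G)/\gamma\rceil+1$, and then choose $A_\sigma>2(A+G'+|N|\Gamma n_1)$, so that with probability at least $1/2$ both of the following hold:

- no strong walk ever falls below $A_\sigma/2$;
- each weak walk is at least $A$ on the date when it first falls below $2A$.

On this event, stop when a weak margin first falls below $2A$, which happens almost surely. Let that margin belong to agent $i$, and put $x=\sigma_i$. At this date all margins are at least $A$, and the strong ones are at least $A_\sigma/2$.

Now hold the other agents, and give $i$ bad outcomes until she chooses an action other than $x$. This takes at most $n_1$ periods. Then run the script of Lemma A.1 with target $A'$ and designated agent $i$. It ends with a profile $\sigma'$ leading by $A'$, where $\sigma'_i\ne x$.

If $\sigma_j\neq x$, the bad outcomes of $i$ on $x$ cannot lower the margins of $j$. These margins end at or above $A-G-G'>0$, so $\sigma'_j=\sigma_j$. Every strong margin ends at or above $A_\sigma/2-|N|\Gamma n_1-G'>0$, so every agent who has moved has done so along a weak pair. Lemma A.2 gives $\Phi(\sigma')>\Phi(\sigma)$. The claim follows, with
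$$p_\sigma=\tfrac12\,\alpha^{|N|(n_1+\ell(A'))}p'.$$

Finally, apply Lemma A.1 with target $\max_\sigma A_\sigma$. It shows that the conditional probability of settling is bounded below by one positive constant at every date. By Lévy's zero-one law the society settles almost surely, and by Lemma 3.1 the limit is stable. □

**Proof of Proposition 3.1:** Let $Z$ be the set of actions of grade $r$. We may assume $|Z|\ge2$. Let $l^*$ be the minimizing grade, and $\mu_l$ the probability that agent $i$ assigns at date $t$ to action $x\in Z$ having grade $l$.

The scores $S_i^x=\log(\mu_r/\mu_{l^*})$ obey (2.2), with evidence $\log(\phi_r/\phi_{l^*})$. This evidence satisfies (A.1) and (A.2), and its rate is the same for all $x\in Z$. The expected reward of $x$ falls short of $V_r$ by
$$e^{-S_i^x}\cdot\mu_r\sum_{l<r}(V_r-V_l)\frac{\mu_l}{\mu_{l^*}}.$$
If $i$ observes $x$ infinitely often, the second factor tends to $V_r-V_{l^*}$ by the strong law. Otherwise it is eventually a positive constant. In both cases its logarithm is bounded.

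So on the event in the statement there are almost surely integers $b$ and $t_0$ such that choices from $t_0$ on lie in $Z$ and are $b$-greedy within $Z$. For each fixed $b$ and $t_0$, consider the process that follows the actual choices from $t_0$ until this property first fails, and maximizes scores in $Z$ from then on. It is $b$-greedy, so it almost surely settles on a stable profile. A countable union over $(b,t_0)$ completes the proof. □

**Proof of Theorem 4.1:** We saw above that a stable profile with a large enough lead persists forever with probability at least $1/2$. Priors can supply that lead. With Theorem 3.1, this proves (c).

For (a), necessity is Lemma 3.1. For sufficiency, label the actions 0 and 1 and let $\sigma$ be stable. Whichever action $j$ uses, a script can move $R_j^1-R_j^0$ in either direction, by an amount in $[\gamma,\Gamma]$. Always move it toward the target $nm_1$ if $\sigma_j=1$, and toward $-nm_0$ if $\sigma_j=0$.

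After finitely many periods every agent is within $\Gamma$ of her target. Each margin then equals $n$ times the positive gap in (2.1), up to an error bounded independently of $n$. For large $n$ this gives the required lead.

For (b), when the rates are equal, the nonconstant stable profiles are exactly the satisfactory partitions. Now apply (a) and Theorem 3.1. □

## Appendix B

In this appendix $C$ and $c$ are positive constants depending only on $D$ and the distributions of evidence. They may change from line to line. We prove the following weighted form of Theorem 5.1.

**Proposition B.1** ▷ *Assume the conditions of Theorem 5.1. Let $w_i\ge0$ be weights that sum to one and satisfy $w_j\le(1+1/D)w_i$ for all linked $i,j$. Then $\sum_iw_i\mathrm EJ_i\le C$ for any priors.*

Fix a date $T$ that is large in terms of these constants. Put
$$I=\{T,\dots,2T\},\qquad K=\lceil T^{1/10}\rceil,\qquad M=T^{1/20}.$$

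**Step 1: An ordered family of histories.** Let $g_1$ and $g_0$ be the quantile functions of $\xi^1$ and $-\xi^0$. They are nondecreasing and nonconstant, and (O) gives $g_1\ge g_0$. With independent uniform variables $U_j(t)$, we may realize $L_i=S_i^1-S_i^0$ by
$$L_i(t+1)=L_i(t)+\sum_{j\in N(i)}g_{a_j(t)}(U_j(t)).$$
Here $a_i(t)$ is a fixed nondecreasing function of $L_i(t)$, equal to 1 on positive values and 0 on negative values. Choose $\varepsilon\in(0,1/2)$ and $\gamma>0$ such that $g_a(u+1-\varepsilon)\ge g_a(u)+\gamma$ for all $u\in(0,\varepsilon)$ and both $a$.

Call a date $s<T$ *low* for agent $l$ if $U_l(s)<\varepsilon$, and *high* if $U_l(s)>1-\varepsilon$. Call it *extreme* in either case. On an extreme date, $U_l(s)$ equals $u$ or $u+1-\varepsilon$ for a residual $u\in(0,\varepsilon)$. Let $r_l$ be the number of extreme dates.

Given the extreme dates, their residuals and all other draws, the labels high and low are independent fair coins. We generate them by ordering the extreme dates uniformly at random, drawing an independent binomial$(r_l,1/2)$ variable $\nu_l$, and labelling the first $\nu_l$ dates high.

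For a finitely supported $p\in\mathbb Z^N$, let *history $p$* instead label the first $\nu_l+p_l$ dates high, with this number truncated to $[0,r_l]$. Everything else is unchanged, including all draws from date $T$ on. Write $L^p$ and $a^p$ for the resulting process. History 0 is the actual one. The family has two properties.

**(P1)** *If $p\le q$, then $a^p\le a^q$, and every summand in every increment of $L_i^q-L_i^p$ is nonnegative. If there is no truncation at $i$, then $L_i^q(t)-L_i^p(t)\ge\gamma(q_i-p_i)$ for $t\ge T$.*

The first statement follows by induction on time. The second holds because each date of agent $i$ that changes from low to high contributes at least $\gamma$.

**(P2)** *For any finitely supported $v\in\mathbb Z^N$, the laws of the families $(a^{p+v})_p$ and $(a^p)_p$ differ by at most $C\|v\|_1/\sqrt T$ in total variation.*

To see this, note that the first family is the second with $\nu$ replaced by $\nu+v$. Shifting a binomial$(r,1/2)$ variable by one changes its law by its largest atom, which is at most $(r+1)^{-1/2}$. Also $\mathrm E(r_l+1)^{-1/2}\le(2\varepsilon T)^{-1/2}$, since $r_l$ is binomial$(T,2\varepsilon)$.

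**Step 2: Regular agents.** The *drift* of $L_i$ in the actual history is
$$\delta_i(t)=m_1n_i^1(a(t))-m_0n_i^0(a(t)).$$
Put $c_1=(m_0+m_1)/2$ and $C_1=1+D\,\mathrm E\max_a|g_a(U)|$. Call agent $i$ *regular* if $\nu_i\ge\sqrt T$ and $r_i-\nu_i\ge\sqrt T$, and if the following hold whenever $T\le s\le t\le2T$:

- (R1) $\sum_{s\le\tau<t}\sum_{j\in N(i)}\max_a|g_a(U_j(\tau))|\le C_1(t-s)+M$.
- (R2) $\sum_{s\le\tau<t}(g_1-g_0)(U_i(\tau))\ge c_1(t-s)-M$.
- (R3) If $\delta_i<0$ throughout $[s,t)$, then $L_i(t)-L_i(s)\le M$. If $\delta_i>0$ throughout $[s,t)$, then $L_i(t)-L_i(s)\ge-M$.

A violation of (R1)–(R3) requires a sum of increments with negative conditional means to exceed $M$. These increments have finitely many possible conditional laws, all with exponential moments. So for some $\theta>0$ their conditional moment generating functions at $\theta$ are at most one, and each violation has probability at most $e^{-\theta M}$. The variables $\nu_i$ and $r_i-\nu_i$ are binomial$(T,\varepsilon)$. A union bound gives
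$$\mathrm P(i\text{ is not regular})\le T^{-2}. \tag{B.1}$$

**Step 3: Crossings.** Let $f$ be one of $a_i$, $a_i\wedge a_j$ or $a_i\vee a_j$, and write $f^p$ for its value in history $p$. Given a *window* $p\le q$, call a date $t\in I$ *on* if $f^p(t)=1$, *off* if $f^q(t)=0$, and *undecided* otherwise.

An *upcrossing* is a pair of dates $u<v$ with $u$ off, $v$ on, and all dates between undecided. A *downcrossing* goes from on to off in the same way. Denote their numbers by $\mathrm{Up}(f;p,q)$ and $\mathrm{Dn}(f;p,q)$. Both are at most $T$, and they differ by at most one. Widening the window only turns decided dates into undecided ones, so it cannot raise either count.

**Lemma B.1** ▷ *For any window $p\le q$,*
$$\mathrm{Up}(a_i\wedge a_j;p,q)+\mathrm{Up}(a_i\vee a_j;p,q)\le\mathrm{Up}(a_i;p,q)+\mathrm{Up}(a_j;p,q).$$

**Proof:** Let $s_i(t)\in\{0,1\}$ be the status of the most recent decided date for $a_i$. Before the first decided date, use the status of that date. If there is none, put $s_i=0$. Then $a_i^p\le s_i\le a_i^q$, and $s_i$ jumps up exactly $\mathrm{Up}(a_i;p,q)$ times. Define $s_j$ likewise.

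Each upcrossing counted on the left contains an upward jump of $s_i\wedge s_j$ or of $s_i\vee s_j$, respectively. In any one period, these two sequences together make no more upward jumps than $s_i$ and $s_j$ do. □

**Lemma B.2** ▷ *Suppose $i$ is regular, $p\le q$, $|p_i|,|q_i|\le\sqrt T$ and $q_i-p_i\ge K$. Then $\mathrm{Up}(a_i;p,q)\le C\log T$.*

**Proof:** By (P1), the gap $G=L_i^q-L_i^p$ is nondecreasing and is at least $\gamma K$ on $I$. In an upcrossing $(u,v)$ we have $L_i^p(u)\le-G(u)$ and $L_i^p(v)\ge0$. So (R1) gives
$$G(u)\le C_1(v-u)+M. \tag{B.2}$$
On the dates strictly between $u$ and $v$, agent $i$ uses action 1 in history $q$ and action 0 in history $p$. So (P1) and (R2) give
$$G(v)-G(u)\ge c_1(v-u-1)-M.$$
Since $M=o(K)$, these inequalities imply $G(v)\ge(1+c)G(u)$. But (B.2) also shows that $G\le C_1T+M$ at the start of every upcrossing. □

**Step 4: Charging switches to links.** Let $k^*$ be the largest integer with $(3D)^{k^*}\le T^{1/10}$. For $0\le k\le k^*$, let $z_{i,k}\in\mathbb Z^N$ equal $3^kK$ on the agents within distance $k$ of $i$, and zero elsewhere. For a link $ij$, let $z_{ij,k}$ be the pointwise maximum of $z_{i,k}$ and $z_{j,k}$.

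A ball of radius $k$ contains at most $D^k$ agents, so all these vectors have $\ell^1$ norm at most $4T^{1/5}$. In particular, none of the histories used below involves truncation at a regular agent. For $k<k^*$,
$$z_{i,k}\le z_{ij,k}\qquad\text{and}\qquad 3z_{ij,k}\le z_{i,k+1}. \tag{B.3}$$
Write $\mathrm{Up}_{i,k}$ and $\mathrm{Dn}_{i,k}$ for the crossing counts of $a_i$ in the window $(-z_{i,k},z_{i,k})$. Put $\rho=m_0/(m_0+m_1)$.

**Lemma B.3** ▷ *Fix $k<k^*$. There are random counts $\chi_{ij}\ge0$, indexed by ordered pairs of linked agents, with two properties. For every regular $i$,*
$$\sum_j\chi_{ij}\ge|N(i)|\big(\rho\,\mathrm{Up}_{i,k+1}+(1-\rho)\,\mathrm{Dn}_{i,k+1}\big). \tag{B.4}$$
*For every link, with $z=z_{ij,k}$,*
$$\chi_{ij}+\chi_{ji}\le\mathrm{Up}(a_i\wedge a_j;z,3z)+\mathrm{Dn}(a_i\vee a_j;-3z,-z). \tag{B.5}$$

**Proof:** Let $i$ be regular, and let $(u,v)$ be an upcrossing counted by $\mathrm{Up}_{i,k+1}$. By (P1), $L_i(u)\le-\gamma K$ and $a_i(v)=1$. Let $\tau\in(u,v]$ be the first date after $u$ with $a_i(\tau)=1$. Let $s$ be the last date in $[u,\tau)$ with $L_i(s)\le-\gamma K$.

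By (R1), $L_i(s+1)\le-\gamma K+C_1+M<-M$, whereas $L_i(\tau)\ge0$. By (R3), some date in $(s,\tau)$ has nonnegative drift. Let $t^*$ be the first one. Then
$$a_i=0\ \text{ on }[u,t^*],\qquad L_i(t^*)>-\gamma K,\qquad\delta_i(t^*)\ge0.$$
The last inequality says that at least $\rho|N(i)|$ members of $N(i)$ use action 1 at $t^*$. None of them is $i$. For each such agent $j$, add one to $\chi_{ij}$ and *charge* the interval $[u,t^*]$ to the link $ij$.

Consider $a_i\wedge a_j$ in the window $(z,3z)$. Date $u$ is off, because $a_i^{3z}(u)\le a_i^{z_{i,k+1}}(u)=0$ by (B.3). Date $t^*$ is on, because $a_j^z(t^*)\ge a_j(t^*)=1$ and $L_i^z(t^*)\ge L_i(t^*)+\gamma K>0$. So each charged interval contains an upcrossing of $a_i\wedge a_j$.

The intervals charged to one link are disjoint. This is clear for two intervals charged by the same agent, since they lie in different upcrossings. Suppose $i$ charges $[u,t^*]$ and $j$ charges $[u',t']$, with $t^*\le t'$. Then $a_j(t^*)=1$, while $a_j=0$ on $[u',t']$. Hence $t^*<u'$. The number of intervals charged to the link is therefore at most $\mathrm{Up}(a_i\wedge a_j;z,3z)$.

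Downcrossings are treated by exchanging the two actions. The date $t^*$ now satisfies $a_i=1$ on $[u,t^*]$, $L_i(t^*)<\gamma K$ and $\delta_i(t^*)\le0$. At least $(1-\rho)|N(i)|$ other members of $N(i)$ use action 0 at $t^*$, and for each we add one to $\chi_{ij}$. The intervals so charged to a link are again disjoint, and each contains a downcrossing of $a_i\vee a_j$ in the window $(-3z,-z)$. □

**Step 5: The contraction.** Write $\Delta f=\mathrm Ef(2T)-\mathrm Ef(T)$, evaluated in the actual history. Let $z$ be any of the vectors $z_{i,k}$ or $z_{ij,k}$. By (P1) and (P2), a fixed date $t$ is undecided in the window $(-z,z)$ with probability
$$\mathrm Ef^z(t)-\mathrm Ef^{-z}(t)\le CT^{-3/10}.$$
If both $T$ and $2T$ are decided, then $\mathrm{Up}-\mathrm{Dn}=f(2T)-f(T)$. Therefore
$$\mathrm E\,\mathrm{Dn}(f;-z,z)=\mathrm E\,\mathrm{Up}(f;-z,z)-\Delta f+O(T^{-3/10}). \tag{B.6}$$

The windows in (B.5) are translates of $(-z,z)$ by $\pm2z$. By (P2), recentering them changes the law of each count by at most $CT^{-3/10}$. By Lemmas B.1 and B.2, the counts before and after recentering are at most $C\log T$ when $i$ and $j$ are regular. They are always at most $T$. By (B.1), recentering thus changes their expectations by $O(T^{-1/4})$.

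After recentering, apply (B.6) to $a_i\vee a_j$, then Lemma B.1, and then narrow the windows using (B.3). This gives
$$\mathrm E(\chi_{ij}+\chi_{ji})\le\mathrm E\,\mathrm{Up}_{i,k}+\mathrm E\,\mathrm{Up}_{j,k}-\Delta(a_i\vee a_j)+CT^{-1/4}. \tag{B.7}$$
On the other side, (B.4), (B.1) and (B.6) give
$$\sum_j\mathrm E\chi_{ij}\ge|N(i)|\big(\mathrm E\,\mathrm{Up}_{i,k+1}-(1-\rho)\Delta a_i\big)-CT^{-1/4}. \tag{B.8}$$

Give each link the weight $w_{ij}=\max(w_i,w_j)$. Then
$$\sum_iw_i\sum_j\mathrm E\chi_{ij}\le\sum_{\text{links }ij}w_{ij}\,\mathrm E(\chi_{ij}+\chi_{ji}). \tag{B.9}$$
Agent $i$ has $|N(i)|-1\le(1-1/D)|N(i)|$ links. Their total weight is therefore at most $\beta w_i|N(i)|$, where $\beta=1-D^{-2}$. Define
$$W_k=\sum_iw_i|N(i)|\,\mathrm E\,\mathrm{Up}_{i,k},\qquad\Psi=(1-\rho)\sum_iw_i|N(i)|\,a_i-\sum_{\text{links }ij}w_{ij}\,(a_i\vee a_j).$$
The function $\Psi$ of the profile does not depend on $T$ or $k$, and $|\Psi|\le D$. Combining (B.7)–(B.9),
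$$W_{k+1}\le\beta W_k+\Delta\Psi+CT^{-1/4}\qquad(0\le k<k^*).$$
Lemma B.2 and (B.1) give $W_0\le C\log T$. Also $\beta^{k^*}\le CT^{-c}$ and $\sum_{k<k^*}\beta^k=D^2(1-\beta^{k^*})$. Iterating, and using $|\Delta\Psi|\le2D$,
$$W_{k^*}\le D^2\Delta\Psi+CT^{-c}. \tag{B.10}$$

**Step 6: Actual switches.** Put $z=z_{i,k^*}$. The event that $i$ uses action 1 at some date in $I$ is increasing in the history. By (P2), the probability that it occurs in history 0 but not in history $-z$ is at most $CT^{-3/10}$. The same holds for action 0 and history $z$.

Outside these two exceptional events, a switch in $I$ implies that there is both an on date and an off date, and hence a crossing. By (B.6),
$$\mathrm P(a_i\text{ is not constant on }I)\le2\,\mathrm E\,\mathrm{Up}_{i,k^*}-\Delta a_i+CT^{-3/10}.$$
Together with (B.10), this yields
$$\sum_iw_i\,\mathrm P(a_i\text{ is not constant on }I)\le\Delta\Big(2D^2\Psi-\sum_iw_ia_i\Big)+CT^{-c}.$$
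Sum over all large $T=2^n$. The first term on the right telescopes and is bounded, and the second is summable. The remaining epochs are bounded in number. This proves Proposition B.1. □

**Proof of Theorem 5.1:** For (a), take equal weights. For (b), we may assume that the sum is finite, and take $w_j$ proportional to $(1+1/D)^{-d(i,j)}$.

For (c), let $o$ be the identity of the group, and let $i$ be linked to $is$ for each $s$ in a finite symmetric generating set. All the estimates above are uniform in the priors, so they hold after averaging over them. The averaged expectations are invariant under left translation, so $\mathrm E\chi_{o,s}=\mathrm E\chi_{s^{-1},o}$. Summing over generators gives
$$\sum_j\mathrm E\chi_{oj}=\tfrac12\sum_j\mathrm E(\chi_{oj}+\chi_{jo}).$$
Use this identity in place of (B.9). Replace each weighted sum over agents by its term at $o$, with weight one, and each weighted sum over links by half the sum over the links at $o$. Steps 5 and 6 then apply as written.

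The last assertion of the theorem follows from Lemma 3.1. □

## Appendix C

We use the following result on bootstrap percolation. It is due to Bollobás, Smith and Uzzell (2015), and to van Enter (1987) for the four-neighbor grid.

*Let $\mathcal U$ be a finite family of nonempty finite subsets of $\mathbb Z^2\setminus\{0\}$. Suppose that for all but finitely many unit vectors $u$, some member of $\mathcal U$ lies in the half-plane $\{y:y\cdot u<0\}$. Mark sites independently with a common positive probability. Then repeatedly mark every site $i$ such that $i+Y$ is wholly marked for some $Y\in\mathcal U$. Almost surely every site is eventually marked.*

**Proof of Theorem 6.1:** Balls grow polynomially, so by Theorem 5.1(b) the society settles on a stable profile. We use the representation by $g_0$, $g_1$ and $U_j(t)$ from Appendix B.

*Islands.* Let $Q$ be the set of all sums $\sum_l\epsilon_lv_l$ with $\epsilon_l\in\{0,1\}$, and let $\Lambda=Q+N(0)$. Changing one $\epsilon_l$ at a time shows that every $i\in Q$ has at least $h+1$ members of $N(i)$ in $Q$.

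Put $\zeta=((h+1)m_1-hm_0)/(2h+1)$, which is positive. Choose $b$ so that $|L_j(0)|\le b$ holds for all $j$ in the bounded case, or with positive probability in the i.i.d. case. By (A.1), choose $\gamma'>0$ with $\mathrm P(g_0(U)\ge\gamma')>0$. Given $M'$ and $n$, call site $j$ *favorable* if:

- $|L_j(0)|\le b$;
- $g_0(U_j(s))\ge\gamma'$ for all $s<n$;
- $\sum_{n\le s<t}\big(g_a(U_j(s))-\mathrm Eg_a(U)+\zeta\big)\ge-M'$ for both $a$ and all $t\ge n$.

By the strong law we can choose $M'$, independently of $n$, so that the third condition has positive probability. Then choose $n$ with $(2h+1)(n\gamma'-M')>b$. Sites are now favorable independently, with a common probability $p>0$.

Suppose all of $\Lambda$ is favorable, and all of $Q$ uses action 1 during $[n,t)$. Bound the increments of agents outside $Q$, and all increments before date $n$, from below using $g_0$. For $i\in Q$ this gives
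$$L_i(t)\ge-b+(2h+1)(n\gamma'-M')+(t-n)\big((h+1)m_1-hm_0-(2h+1)\zeta\big)>0.$$
By induction on $t$, all of $Q$ uses action 1 from date $n$ on. Since $0\in Q$, any agent $i$ for whom $i+\Lambda$ is wholly favorable settles on action 1. By the ergodic theorem, such agents have positive density.

*Part (a).* Here $(h+1)m_0-hm_1>0$ as well, so the same argument applies with the actions exchanged.

*Part (b).* An agent who uses action 0 while at least $h$ of her neighbors use action 1 violates (2.1), because $(h+1)m_0\le hm_1$. So the set of agents who settle on 1 is closed under the marking rule in which $\mathcal U$ consists of all $h$-element subsets of $\{\pm v_1,\dots,\pm v_h\}$. If $u$ is orthogonal to no $v_l$, exactly $h$ of these vectors lie in $\{y:y\cdot u<0\}$. The family therefore satisfies the hypothesis above.

It remains to find independent initial marks. Take i.i.d. Bernoulli$(r)$ variables $Y_{j,\lambda}$ for $j\in\mathbb Z^2$ and $\lambda\in\Lambda$, where $1-(1-r)^{|\Lambda|}=p$. Couple them with the process so that $j$ is favorable exactly when $Y_{j,\lambda}=1$ for some $\lambda$.

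Mark $i$ if $Y_{i+\lambda,\lambda}=1$ for every $\lambda\in\Lambda$. The marks are independent, with probability $r^{|\Lambda|}>0$, and every marked agent settles on action 1. By the bootstrap result, so does every agent. □
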